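# Lower Bounds for Vocabulary-Free Classification with Undersampled Count Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonparametric priors for random count matrices lead to classifiers in which each category scores a new document from its own training matrix, with no common vocabulary. We study how accurate any such classifier can be. In our model the counts are Poisson with word rates at most one, documents have mean length $m$, two categories are a fixed total variation distance apart, and each has on average at least $\rho$ training tokens per word of its own vocabulary. We allow every score that ignores the names of the words. For small $\rho$, the best worst-case error exponent is $\exp\{-\Theta(1/\rho)\}$. If the categories share a single integer, an explicit score has an exponent of order at least $\rho^2$. Consequently, error $m^{-2}$ requires $\rho$ of order $1/\ln m$ without that integer, while order $\sqrt{(\ln m)/m}$ suffices with it. The lower bound comes from a cycle of categories, each of which must outscore the one before, and uses very large and unequal vocabularies. For $\rho$ below a constant times $(\ln m)^{-5/2}$, an error of order $1/(m\ln\ln m)$ is unavoidable even with polynomial vocabularies and training sets within a factor of eight in size. At that value of $\rho$, a score using a common random seed attains this rate up to logarithmic factors.

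## 1 Introduction

### 1.1 Classifiers for count matrices

A document to be classified usually contains words that a given category has never produced. The traditional remedy is to agree on a vocabulary in advance and smooth every category over it. Zhou, Madrid Padilla and Scott (2016) showed how to avoid that agreement. They place a prior on count matrices with a random number of columns, fit it to each category separately, and assign a new row to the category with the largest predictive likelihood. The categories need no common word list or tuned parameter, and can be processed in parallel.

In their experiments, replacing the gamma-Poisson prior by a gamma- or beta-negative binomial prior brings a large gain, while supplying a fixed vocabulary changes little. One might hope that a sufficiently good prior makes all coordination between categories unnecessary.

We show that this fails, in the worst case, when vocabularies are undersampled. The obstruction applies to every score computed from one category's matrix and the new row without regard to word names. It therefore covers all priors with exchangeable columns, all ways of inferring their parameters within a category, and all combinatorial corrections for new columns. Under Poisson sampling with fixed separation and a small number $\rho$ of training tokens per word, no such score has a worst-case error exponent above $e^{-c/\rho}$. A trimmed likelihood attains $e^{-C/\rho}$. The same problems have exponent at least $c\rho^2$ once both categories are told the smaller of their numbers of rows.

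### 1.2 Connections with existing work

The classifier of Zhou et al. (2016) has since been used with richer priors (Beraha and Favaro, 2023). Acharya et al. (2010) build large-alphabet classifiers from pattern probabilities, and Zheng et al. (2018) call a rule that scores each class separately a marginal classifier. Rennie et al. (2003) observed that unequal training sets bias multinomial naive Bayes.

The closest theory concerns tests that see both training sets together. Gutman (1989) treated a fixed alphabet, and Huang and Meyn (2012) and Kelly et al. (2013) treated growing ones. Gerber and Polyanskiy (2024) found the minimax sample sizes up to logarithmic factors. Gerber, Han and Polyanskiy (2023) found their dependence on the error probability. In our notation, for equal undersampled training sets and separation $\varepsilon$, their exponent has order $\varepsilon^4\rho^2$. Kumar, Pote and Scarlett (2026) allow unequal training sets at constant error. The lower bounds in these papers apply to all tests, so they cannot detect a loss caused by separate scoring. For vocabulary-free scores, we lower the ceiling on the exponent from a power of $\rho$ to $e^{-c/\rho}$, using problems that a joint test solves easily.

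Several ingredients are borrowed. Matching the moments of Poisson mixtures is standard in estimating the unseen (Valiant and Valiant, 2011; Wu and Yang, 2019). The fact that some comparison in a cycle must fail underlies the voting paradox (Usiskin, 1964). Our upper bounds use the smoothed Good–Toulmin estimator of Orlitsky et al. (2016), a variational form of trimming in the manner of Rockafellar and Uryasev (2000), and the shared random rounding of Impagliazzo et al. (2022). Our harmonic score is a sample-based proper score of the kind studied by Frongillo et al. (2022).

Section 2 states the lower bounds and describes the cycle behind them. Section 3 gives three classifiers that show how tight the bounds are. All proofs are in the Supplementary Material.

### 1.3 Notation and preliminaries

**Categories.** Fix $m\ge2$. A category consists of a number of rows $J$ and word rates $r=(r_k)$, with $0\le r_k\le1$ and $\sum_kr_k=m$. Its vocabulary size $V=\#\{k:r_k>0\}$ is finite and unknown. Its training matrix has independent entries
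$$n_{jk}\sim\mathrm{Pois}(r_k),\qquad j=1,\dots,J,$$
and column sums $n_{\cdot k}$. This is the sampling model of the gamma-Poisson process, conditional on the atom weights. We call $Jm/V$ the *coverage* of the category.

**Classification problems.** A problem consists of a true category $(r,J)$, a rival category $(s,J')$ with vocabulary size $V'$, and a test row $z$ with independent entries $z_k\sim\mathrm{Pois}(r_k)$. The two matrices and the test row are independent. For $\rho>0$ and $0<\varepsilon\le1/10$, let $\mathcal P(m,\rho,\varepsilon)$ be the set of problems in which both coverages are at least $\rho$ and
$$\tfrac12\sum_k|r_k-s_k|\ge\varepsilon m .$$
Write $V_*=\min(V,V')$ and $J_*=\min(J,J')$. Then $V_*\ge m$ and $J_*m\ge\rho V_*$.

**Vocabulary-free scores.** Append the test row to one category's matrix and delete the zero columns. A *vocabulary-free score* is a measurable function of the resulting multiset of columns, with values in $[-\infty,\infty]$. Both categories use the same function. It may depend on $m$, $\rho$ and $\varepsilon$. It may also use private randomness, such as that of a Gibbs sampler, and a seed $U$ that is common to the categories and independent of the data. The three infinite-vocabulary classifiers of Zhou et al. (2016) are of this form.

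The *error* is the probability that the true category does not have the strictly larger score. Breaking ties by a coin would at most halve our lower bounds. Let $R(m,\rho,\varepsilon)$ be the infimum, over vocabulary-free scores, of the worst error on $\mathcal P(m,\rho,\varepsilon)$. It is nonincreasing in $\rho$.

**Constants.** The letters $c$ and $C$ denote positive absolute constants that may change from line to line. A subscript $\varepsilon$ indicates dependence on $\varepsilon$.

## 2 Lower Bounds for Vocabulary-Free Scores

### 2.1 Categories of arbitrary size

Our main result holds for every document length.

**Theorem 1.** *If $\rho\varepsilon\le10^{-4}$, then*
$$R(m,\rho,\varepsilon)\ \ge\ \frac{c}{m\ln\{1/(\rho\varepsilon)\}}\,\exp\left\{-m\,e^{-c/(\rho\varepsilon)}\right\}.$$

Thus the error cannot fall much faster than $1/m$ until the documents are exponentially long in $1/(\rho\varepsilon)$. Only the product $\rho\varepsilon$ matters, so the bound also applies to well-covered categories that are close together.

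### 2.2 Categories of comparable size

The proof of Theorem 1 compares categories whose sizes differ by a factor exponential in $m$. At a somewhat smaller coverage, this feature can be removed.

**Theorem 2.** *Let $m\ge m_0(\varepsilon)$ and $\rho\varepsilon\le c(\ln m)^{-5/2}$. Every vocabulary-free score has error at least $c/(m\ln\ln m)$ on some problem in $\mathcal P(m,\rho,\varepsilon)$ with*
$$V,V'\le m^C\qquad\text{and}\qquad 1/8\le J/J'\le8 .$$

Some imbalance is necessary. If $J=J'$, the categories already share the integer needed in Theorem 3 below.

### 2.3 A cycle of categories

Suppose that the true category keeps half of the rival's words and doubles their rates. The test row then looks typical to the rival, which cannot tell that only half of its vocabulary is in use. A good score must therefore rate the more concentrated category higher on its own documents than it rates the rival on the rival's documents.

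We extend such comparisons until they return to their starting point. Two further operations make this possible. First, an undersampled rival can barely notice when its rare words are replaced by much rarer words outside its vocabulary, provided that a small residue of mass moves to suitably chosen higher rates. Second, rates can be lowered by a relative amount $1/m$ while leaving the rival's view unchanged with constant probability.

The first operation makes room for many concentration steps. During those steps, the second operation slowly lowers another part of the vocabulary, which makes up for the residue. After $T$ steps, with $T$ about $m$ up to a logarithm, we are back at the original category. A score cannot increase all the way around, so some comparison fails.

### 2.4 Negative binomial sampling

Theorems 1 and 2 also hold under the sampling model of the gamma-negative binomial process with a common probability parameter $p$. Here every $\mathrm{Pois}(r_k)$ count is replaced by a sum of that many independent $\mathrm{Log}(p)$ variables, which has law $\mathrm{NB}(-r_k/\ln(1-p),p)$. The length $m$ and the coverage then refer to the latent Poisson counts. The justification is given at the end of Appendix A.2.

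## 3 Three Separately Trained Classifiers

Throughout this section the counts are Poisson and $\rho\le1$.

### 3.1 A harmonic score with one shared integer

Let $H(x)=\sum_{i=1}^x1/i$, with $H(0)=0$. Given an integer $t\le J$, let $X_k$ be the column sums of the first $t$ rows, and let $K_t$ be the number of these sums that are nonzero. Define
$$S_t=\sum_kz_kH(X_k)+\frac{K_t}{t}.\tag{1}$$
The second term compensates a category for having many rare words.

**Theorem 3.** *On a problem in $\mathcal P(m,\rho,\varepsilon)$, suppose that both categories use (1) with the same integer $t$, where $\rho V_*/(2m)\le t\le J_*$. Then the error is at most $C\exp(-c\,\varepsilon^4\rho^2m)$.*

The choice $t=J_*$ is always allowed. If instead both training sets cover a common vocabulary of known size $\bar V$ at rate $\rho$, one may take $t=\lceil\rho\bar V/m\rceil$. Separate training therefore reaches the order of exponent found by Gerber et al. (2023) for joint tests, as long as one number is shared.

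### 3.2 A trimmed likelihood

To attain the exponent in Theorem 1, we let the test row choose the amount of smoothing. Put $\tau=\varepsilon^4/32$ and $a_0=\tau\rho/8$. Appendix C.1 gives explicit functions $g_a$ such that $g_a(X)$ is a nearly unbiased estimate of $\ln(\lambda+a)$ when $X\sim\mathrm{Pois}(\lambda)$. For $a\in\{a_0,2a_0,4a_0,\dots\}$, let
$$\widehat G(a)=\sum_kz_k\{g_a(n_{\cdot k})-\ln J\}-\tau m\ln(a/J).$$
The score is
$$S=\begin{cases}\inf_a\widehat G(a)&\text{if }\inf_a\widehat G(a)<\widehat G(a_0)-\tau m/10,\\ -\infty&\text{otherwise.}\end{cases}\tag{2}$$
Minimizing over $a$ roughly discards the $\tau m$ least likely tokens. The second case rejects a document that has too many words below the category's resolution.

**Theorem 4.** *The score (2) is vocabulary-free and uses no randomness. Its error on $\mathcal P(m,\rho,\varepsilon)$ is at most $3\exp\{-m\,e^{-C_\varepsilon/\rho}\}$.*

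### 3.3 A rounded score

When $\rho$ is much smaller than $1/\ln m$, Theorem 4 gives nothing. Polynomially small error remains possible if the vocabularies are not too large.

For each $t=1,2,4,\ldots\le J$, average (1) over $\lfloor J/t\rfloor$ disjoint blocks of $t$ rows, and call the result $S_t^{\rm av}$. With $\Lambda=\varepsilon^2\rho m/72$ and a common seed $U\sim\mathrm{Unif}(0,1)$, form the sequence
$$\big(\lfloor S_t^{\rm av}/\Lambda+U\rfloor\big)_{t=1,2,4,\dots}\tag{3}$$
and compare categories lexicographically. Finite integer sequences form a countable totally ordered set, which embeds in $\mathbb R$. Hence (3) defines a vocabulary-free score.

**Theorem 5.** *On each problem in $\mathcal P(m,\rho,\varepsilon)$, the score (3) has error at most $C\ln V_*/(\varepsilon^4\rho^2m)$.*

### 3.4 Comparison

Fix $\varepsilon$. For small $\rho$, Theorems 1 and 4 give
$$e^{-C_\varepsilon/\rho}\le\liminf_{m\to\infty}\frac{-\ln R(m,\rho,\varepsilon)}{m}\le\limsup_{m\to\infty}\frac{-\ln R(m,\rho,\varepsilon)}{m}\le e^{-c_\varepsilon/\rho}.$$
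Together with monotonicity in $\rho$, they also locate a transition. For large $m$,
$$R\ge\frac{c}{m\ln\ln m}\ \text{ if }\ \rho\le\frac{c_\varepsilon}{\ln m},\qquad\qquad R\le3e^{-\sqrt m}\ \text{ if }\ \rho\ge\frac{C_\varepsilon}{\ln m}.$$
The logarithm here is that of the document length. In the familiar thresholds for estimating the unseen, it is that of the vocabulary size.

**Table 1.** Worst-case performance for fixed $\varepsilon$. In the last row, vocabularies are at most $m^C$, with $C$ as in Theorem 2.

| | Best vocabulary-free score | Score (1) with shared $t$ |
|---|---|---|
| Error exponent for small $\rho$ | $e^{-\Theta(1/\rho)}$ | $\Omega(\rho^2)$ |
| Coverage needed for error $m^{-2}$ | $\Theta(1/\ln m)$ | $O(\sqrt{(\ln m)/m})$ |
| Error at $\rho=(\ln m)^{-3}$ | $m^{-1+o(1)}$ | at most $\exp(-m^{1-o(1)})$ |

## 4 Conclusions

For undersampled Poisson count matrices with fixed separation, a better prior cannot substitute for coordination between categories. The best vocabulary-free error exponent is exponentially small in the reciprocal of the coverage, and one shared integer makes it polynomial. What the categories need from a common vocabulary is an agreed scale at which to stop distinguishing rare words.

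These are worst-case statements with unoptimized constants, and they do not predict accuracy on a particular corpus. They also concern small error probabilities: by Theorem 5, a fixed error level is reached once $\varepsilon^4\rho^2m$ exceeds a multiple of $\ln V_*$. We have not determined the constant in the exponent or its exact dependence on $\varepsilon$. For categories of comparable size, the transition lies between $(\ln m)^{-5/2}$ and $(\ln m)^{-1}$ in order, and its location remains open.

---

# Supplementary Material

## A The Lower Bounds: Details

### A.1 Profiles and moves

A *profile* is a finitely supported probability measure $\pi$ on $(0,\infty)$, whose support points we call *levels*. It describes a category in which a fraction $\pi(x)$ of the tokens come from words of rate proportional to $x$. The number of such words is proportional to $\pi(x)/x$. At *exposure* $t$, a word of level $x$ has a $\mathrm{Pois}(tx)$ column sum.

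A *move* from $\pi$ to $\pi'$ is the law of a pair $(a,b)$ such that $a\sim\pi'$, $b\in\{0\}\cup\operatorname{supp}\pi$, and
$$\mathbb E\big[a^{-1}\mathbf 1\{b=x\}\big]\le\pi(x)/x\qquad\text{for every level }x\text{ of }\pi.\tag{A.1}$$
Here $a$ and $b$ will be the levels of a test token in the true and rival categories. Condition (A.1) says that the rival has enough words at each level. It is preserved when moves and their profiles are mixed with the same weights.

The *gap* of a move is $\mathbb E(1-b/a)_+$. Its *defect* at exposure $t$ is the total variation distance between the mixtures $\mathbb E\,\mathrm{Pois}(tb)$ and $\int\mathrm{Pois}(tx)\,\pi(dx)$. A *raising move* has $b\sim\pi$ and $a\ge b$. It satisfies (A.1) automatically and has defect zero.

Fix an integer $d\ge1$ and a number $0<\eta\le1/20$, and put
$$t_0=\frac{\eta}{24d},\qquad Y=\frac{4d^2}{\eta}.$$

**Lemma A.1.** *Suppose that $u=\pi(x)\ge1/2$, and let $x'>0$. There are two successive moves starting from $\pi$, each with gap at least $1/4$, that alter only this mass $u$. The first is a raising move. The second has defect at most $2^{-d}$ at exposure $t_0/x$. Together they leave a residue of mass at most $4\eta/j^2$ at level $4xj^2/\eta$, for $j=1,\dots,d$, and place the rest of $u$ at level $x'$.*

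*Proof.* Let $\ell_0,\dots,\ell_d$ be the Lagrange weights such that $P(\eta)=\sum_j\ell_jP(j^2)$ for every polynomial $P$ of degree at most $d$. Then $\sum_j\ell_j=1$ and
$$\ell_0=\prod_{i=1}^d(1-\eta/i^2)\ge0.9 .$$
For $j\ge1$,
$$|\ell_j|\le\frac{\eta}{j^2}\prod_{1\le i\le d,\ i\ne j}\frac{i^2}{|j^2-i^2|}=\frac{\eta}{j^2}\cdot\frac{2(d!)^2}{(d-j)!\,(d+j)!}\le\frac{2\eta}{j^2}.$$
Put $y_j=2xj^2/\eta$ and $w=u/(1+\sum_{j\ge1}|\ell_j|)$, so that $w\ge5/12$.

The first move raises the mass $u$ to
$$w\delta_{2x}+\sum_{j\ge1}w|\ell_j|\,\delta_{y_j}.$$
All of this mass at least doubles its level, so the gap is at least $1/4$.

The second move gives mass $w\ell_0$ to $(a,b)=(x',0)$, and mass $w(|\ell_j|+\ell_j)$ to $(2y_j,y_j)$ for each $j\ge1$. On the unaltered part of the profile it has $a=b$. Condition (A.1) holds because
$$\frac{w(|\ell_j|+\ell_j)}{2y_j}\le\frac{w|\ell_j|}{y_j}.$$
The gap is at least $w\ell_0\ge1/4$, and the residue is as stated.

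The law of $b$ differs from the intermediate profile by $w(\sum_{j\ge0}\ell_j\delta_{y_j}-\delta_{2x})$. Let $\nu$ be the image of this signed measure under multiplication by $t_0/x$. It is supported on $[0,d/12]$, has total absolute mass at most $2$, and annihilates polynomials of degree at most $d$. Expanding $e^{-\lambda}$ in its power series bounds the defect by
$$\frac12\sum_{v\ge0}\left|\int\frac{e^{-\lambda}\lambda^v}{v!}\,\nu(d\lambda)\right|\le\sum_{n>d}\frac{(d/6)^n}{n!}\le\sum_{n>d}(e/6)^n\le2^{-d}.\qquad\square$$

### A.2 Closing the cycle

An *excursion* is a sequence of profiles and exposures $(\pi_i,t_i)$, $0\le i\le T$, with a move $\gamma_i$ from $\pi_i$ to $\pi_{i+1}$ for each $i<T$, such that:

1. $\pi_0=\delta_1$, $\pi_T=\delta_Y$, and the first and last exposures both equal $t_0$.
2. Each $t_i/t_0$ is a positive integer, and the levels of $\pi_i$ lie in $[t_0/t_i,Y]$.
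3. Every move has gap at least $1/4$.
4. All but $B$ of the moves are raising moves, including the first and the last. Each remaining $\gamma_i$ has defect at most $2^{-d}$ at exposure $t_i$.

Let $Q$ be the largest of $m$, $Y$, $1/\varepsilon$, the exposures, and the numbers of levels of the $\pi_i$.

**Lemma A.2.** *Suppose that an excursion has $T\ge m\ln Y$ and $\beta:=\max\{1/m,B2^{-d}\}\le1/2$. Let $A\ge Q^C$ be a multiple of $m/t_0$. There are problems $i=0,\dots,T-1$ in $\mathcal P(m,\eta/(288\varepsilon d),\varepsilon)$ such that every vocabulary-free score has error at least*
$$\frac{e^{-m\beta}}{2T}-Q^CA^{-1/2}$$
*on one of them. Problem $i$ has row numbers $At_{i+1}/m$ and $At_i/m$, and vocabulary sizes at most $12\varepsilon At_{i+1}/t_0$ and $12\varepsilon At_i/t_0$.*

*Proof.* **Step 1: the problems.** Put $u_i=Y^{1-i/T}$ and
$$\Pi_i=5\varepsilon\,\pi_i+5\varepsilon\,\delta_{u_i}+(1-10\varepsilon)\,\delta_{1/\varepsilon}.$$
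The first two components exchange places over the excursion, so $\Pi_T=\Pi_0$.

Define a move $\Gamma_i$ from $\Pi_i$ to $\Pi_{i+1}$ by mixing three moves with the same weights:

- The first is $\gamma_i$.
- The second has $a=u_{i+1}$. It has $b=u_i$ with probability $Y^{-1/T}$, and $b=0$ otherwise. It satisfies (A.1) with equality.
- The third has $a=b=1/\varepsilon$.

The gap of $\Gamma_i$ is at least $5\varepsilon/4$.

Category $i$ has $J_i=At_i/m$ rows. For each level $x$ of $\Pi_i$, it has $\lfloor A\Pi_i(x)/x\rfloor$ words of rate $mx/A$. One more word, of rate at most $Q^C/A$, brings the total rate to $m$. Since $\int x^{-1}\Pi_i(dx)\le11\varepsilon t_i/t_0$, the vocabulary size is at most $12\varepsilon At_i/t_0$. The coverage is therefore at least $t_0/(12\varepsilon)=\eta/(288\varepsilon d)$. Categories $0$ and $T$ are identical up to word names.

In problem $i$, category $i+1$ is true and category $i$ is the rival. For each pair $(a,b)$ with $b>0$, identify $\lfloor A\Gamma_i(a,b)/a\rfloor$ true words of level $a$ with as many rival words of level $b$. By (A.1), this can be done without reusing a word. All other words are distinct.

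The two levels of a random test token then have a law within $Q^C/A$ of $\Gamma_i$ in total variation. The separation $\sum_k(r_k-s_k)_+/m$ is the mean of $(1-b/a)_+$ under this law. Once $A$ exceeds a sufficiently large power of $Q$, the separation is at least $\varepsilon$ and all rates are at most one.

**Step 2: an ideal experiment.** Generate the test row as a list of $\mathrm{Pois}(m)$ independent tokens, with word probabilities $p_k=r_k/m$. Write $p_{\max}=\max_kp_k\le Q^C/A$. Some word repeats with probability at most $m^2p_{\max}$.

Suppose that no word repeats. A category's input can then be generated from two things: its multiset of nonzero column sums, and the list $\mathbf v$ of its column sums at the test tokens. To do so, allocate each column sum uniformly at random among the rows. The score of category $i$ can thus be written as
$$F_i(\mathbf v,U,\zeta_i),$$
where $\zeta_i$ consists of that multiset, the allocation randomness and the private randomness. Define $F_i$ arbitrarily on incompatible arguments. Because word names are ignored, $F_i$ and the law of $\zeta_i$ are the same in both problems involving category $i$. They are also the same for $i=0$ and $i=T$.

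Given both training matrices, the pairs of column sums at the test tokens are i.i.d. from
$$\widehat\kappa=\sum_kp_k\,\delta_{(n_{\cdot k},\,n'_{\cdot k})}.$$
Let $\bar\kappa=\mathbb E\widehat\kappa$. Independence across words gives $\operatorname{Var}\widehat\kappa(v,v')\le p_{\max}\bar\kappa(v,v')$. All Poisson means are at most $Q^C$, so the Cauchy–Schwarz inequality gives
$$\mathbb E\|\widehat\kappa-\bar\kappa\|_1\le\sqrt{p_{\max}}\sum_{v,v'}\sqrt{\bar\kappa(v,v')}\le C\sqrt{p_{\max}}\,\big\{\mathbb E_{\bar\kappa}(1+v)^2(1+v')^2\big\}^{1/2}\le Q^CA^{-1/2}.$$
Moreover, $\bar\kappa$ is within $Q^C/A$ of
$$\kappa_i=\int\mathrm{Pois}(t_{i+1}a)\otimes\mathrm{Pois}(t_ib)\,\Gamma_i(da,db).$$

Up to $Q^CA^{-1/2}$, the error in problem $i$ therefore equals
$$e_i=\Pr\{F_{i+1}(\mathbf v,U,\zeta_{i+1})\le F_i(\mathbf v',U,\zeta_i)\}.$$
Here $(\mathbf v,\mathbf v')$ is a list of $\mathrm{Pois}(m)$ i.i.d. pairs from $\kappa_i$, and the list, $U$, $\zeta_i$ and $\zeta_{i+1}$ are independent.

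**Step 3: one token around the cycle.** We construct a random sequence $(w_0,\dots,w_T)$ such that
$$(1-\beta)\,\mathrm{Law}(w_{i+1},w_i)\le\kappa_i\ \text{ for all }i<T,\qquad(w_0,w_T)\overset d=(w_T,w_0).\tag{A.2}$$
Choose one of the three components of $\Gamma_i$ according to its weight, using the same component for every $i$.

In the third component, take independent $w_i\sim\mathrm{Pois}(t_i/\varepsilon)$. In the second, take independent $w_i\sim\mathrm{Pois}(t_iu_i)$. The required domination holds within the second component because $Y^{-1/T}\ge1-1/m\ge1-\beta$.

In the first component, form a Markov chain
$$\widetilde w_0,\ w_1,\ \widetilde w_1,\ w_2,\ \dots,\ \widetilde w_{T-1},\ w_T .$$
The pair $(w_{i+1},\widetilde w_i)$ has the law of the two column sums under $\gamma_i$. The pair $(w_i,\widetilde w_i)$ is a maximal coupling of its marginals, whose distance is the defect of $\gamma_i$. Set $w_0=\widetilde w_0$, and condition on the event that $w_i=\widetilde w_i$ for all $0<i<T$. This event has probability at least $1-B2^{-d}\ge1-\beta$, which gives the domination.

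Under $\gamma_0$ the variable $b$ is constant, and under $\gamma_{T-1}$ the variable $a$ is constant. The two ends of the chain are therefore independent of each other and of its interior, so the conditioning does not affect them. Hence $(w_0,w_T)$ has law $\mathrm{Pois}(t_0)\otimes\mathrm{Pois}(t_0Y)$ in the first component. It has the reversed law in the second, and a symmetric law in the third. The first two weights are equal, which proves (A.2).

**Step 4: a comparison that fails.** Draw $\mathrm{Pois}(m(1-\beta))$ independent copies of this sequence, and let $\mathbf w_i$ list their $i$th entries. Independently draw $U,\zeta_0,\dots,\zeta_T$, and put $\Phi_i=F_i(\mathbf w_i,U,\zeta_i)$.

By (A.2), the pair $(\Phi_0,\Phi_T)$ is exchangeable, so $\Pr(\Phi_T\le\Phi_0)\ge1/2$. On that event, $\Phi_{i+1}\le\Phi_i$ for some $i$. Thus there is a fixed $i$ with
$$\Pr(\Phi_{i+1}\le\Phi_i)\ge\frac1{2T}.$$
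For this $i$, write $\kappa_i=(1-\beta)\mathrm{Law}(w_{i+1},w_i)+\beta\kappa'$, where $\kappa'$ is a probability measure. In the ideal experiment, no token comes from $\kappa'$ with probability $e^{-m\beta}$. Given this event, the two scores have the law of $(\Phi_{i+1},\Phi_i)$. Therefore $e_i\ge e^{-m\beta}/(2T)$. $\square$

The proof never requires $F_i$ to be symmetric in the list of tokens. For the negative binomial model of Section 2.4, we may therefore include in $U$ an i.i.d. $\mathrm{Log}(p)$ sequence giving the multiplicities of successive test tokens. The compounding of the training matrix is included in $\zeta_i$. Nothing else changes.

### A.3 Proof of Theorem 1

Take
$$\eta=\frac1{20},\qquad d=\left\lfloor\frac1{5760\rho\varepsilon}\right\rfloor\ge1,\qquad T=\lceil m\ln Y\rceil+3 .$$
Starting from $\delta_1$, apply Lemma A.1 with $x=1$ and $x'=2^{-(T-3)}$. The intermediate profile has exposure $t_0$, and the resulting profile has exposure $t_0/x'$. The residue has total mass at most $\sum_j4\eta/j^2<1/2$ and lies in $[1,Y]$.

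Next double the lowest level $T-3$ times, halving the exposure each time. Finally raise every level to $Y$, keeping exposure $t_0$. Each of these raising moves at least doubles the level of half the mass, so we have an excursion with $B=1$.

The coverage in Lemma A.2 is at least $\rho$. Letting $A\to\infty$ gives
$$R(m,\rho,\varepsilon)\ge\frac{\exp(-1-m2^{-d})}{2T}.$$
The theorem follows from $d\ge1/(11520\rho\varepsilon)$ and $Y=80d^2\le(\rho\varepsilon)^{-2}$. $\square$

### A.4 Proof of Theorem 2

We replace the single long descent by many short ones. Take
$$d=\lceil3\log_2m\rceil,\qquad\eta=(200\log_2m)^{-3/2},$$
and let $h$ be the least integer with $2^h\ge m\ln Y$. For large $m$ we have $h\le2\log_2m$ and $\ln Y\le C\ln\ln m$.

Traverse a complete binary tree of depth $h$ in depth-first order, starting and ending at the root. At depth $i$, the lowest level is $8^{-i}$ and the exposure is $8^it_0$. Starting from $\delta_1$, proceed as follows:

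- On descending from depth $i$, apply Lemma A.1 with $x=8^{-i}$ and $x'=8^{-i-1}$. The intermediate profile keeps exposure $8^it_0$.
- On ascending to depth $i$, raise all levels below $8^{-i}$ to $8^{-i}$. Any residue at or below that level rejoins the lowest level.
- After the traversal, raise every level to $Y$.

We check by induction that the lowest level carries mass at least $1/2$ whenever the walk is at a vertex. Put $s_j=\lceil\log_8(4j^2/\eta)\rceil$. The $j$th residue of a descent from depth $i$ lies at a level at most $8^{-(i-s_j)}$. If $i\ge s_j$, it is absorbed by the time the walk next reaches depth $i-s_j$. Between visits to that depth, the walk makes at most $2^{s_j}$ descents from depth $i$. If $i<s_j$, there are only $2^{i+1}\le2^{s_j}$ such descents in the whole traversal. The surviving residue therefore has mass at most
$$h\sum_{j\ge1}2^{s_j}\frac{4\eta}{j^2}\le8\cdot4^{1/3}h\,\eta^{2/3}\sum_{j\ge1}j^{-4/3}\le50h\,\eta^{2/3}\le\frac12 .$$
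So Lemma A.1 applies at every descent, and every move has gap at least $1/4$.

This excursion has $B=2^{h+1}-2$ and $T=3B+1$. Hence $m\ln Y\le T\le12m\ln Y$, and $\beta=1/m$ for large $m$. Consecutive exposures differ by a factor of at most $8$. The coverage is at least
$$\frac{\eta}{288\varepsilon d}\ge\frac{c}{\varepsilon(\ln m)^{5/2}}.$$
For $m\ge m_0(\varepsilon)$, the quantities $Q$, $8^h$ and $m/t_0$ are at most $m^C$. We may thus choose $A\le m^C$ so that the remainder in Lemma A.2 is below $m^{-2}$. All vocabularies are then at most $m^C$, and the error is at least
$$\frac{1}{2eT}-m^{-2}\ge\frac{c}{m\ln\ln m}.\qquad\square$$

## B The Harmonic and Rounded Scores: Details

### B.1 A concentration inequality

**Lemma B.1.** *Let $X_k\sim\mathrm{Pois}(\lambda_k)$ be independent of each other and of the test row, and put $\omega_k=|\ln\{(X_k+1)/(\lambda_k+1)\}|$. Let $W_k$ be a function of $X_k$ with $|W_k|\le M+\omega_k$, where $M\ge1$. Then $W=\sum_kz_kW_k$ has variance at most $CM^2m$, and for $0<\alpha\le1$,*
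$$\Pr(|W-\mathbb EW|\ge\alpha m)\le2\exp(-c\alpha^2m/M^2).$$
*Moreover, $\mathbb E\omega_k\le C$.*

*Proof.* Drop the index $k$. If $X\ge\lambda/2$, then $e^{\omega/2}\le2+X/(\lambda+1)$, and we have $\mathbb Ee^{2X/(\lambda+1)}\le\exp(e^2-1)$. The event $X<\lambda/2$ has probability at most $e^{-\lambda/8}$, and on it $e^{\omega/2}\le\sqrt{\lambda+1}$. It follows that $\mathbb E\exp(2e^{\omega/2})\le C$ uniformly in $\lambda$. In particular, $\mathbb E\omega\le C$.

Let $\xi_k=z_kW_k/(2M)$. Since $r_k\le1$, convexity gives
$$\mathbb Ee^{|\xi_k|}=\mathbb E\exp\{r_k(e^{|W_k|/(2M)}-1)\}\le1+r_k\,\mathbb E\exp(2e^{\omega_k/2})\le1+Cr_k .$$
Hence $\mathbb E\xi_k^2\le Cr_k$. For $|\theta|\le1$, the inequality $e^{\theta\xi}\le1+\theta\xi+\theta^2(e^{|\xi|}-1)$ gives
$$\mathbb Ee^{\theta(\xi_k-\mathbb E\xi_k)}\le e^{C\theta^2r_k}.$$
Independence and Chernoff's bound complete the proof. $\square$

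### B.2 Proof of Theorem 3

Define
$$f(r)=\int_0^r\frac{1-e^{-tx}}{x}\,dx,\qquad\psi(r)=\int_0^r(1-e^{-tx})\,dx .$$
For $X\sim\mathrm{Pois}(\lambda)$, the derivative of $\mathbb EH(X)$ in $\lambda$ is $\mathbb E(X+1)^{-1}=(1-e^{-\lambda})/\lambda$. Also $\mathbb EK_t/t=m-\sum_k\psi(r_k)$. The conditional mean of (1) given the test row is therefore
$$\bar S_t(r)=m+\sum_k\{z_kf(r_k)-\psi(r_k)\}.$$
Write the rival's score minus the true score as $\bar\Delta_t+N_t$, where $\bar\Delta_t=\bar S_t(s)-\bar S_t(r)$.

**Training noise.** Since $|H(x)-\ln(x+1)|\le1$, Lemma B.1 applies to $W_k=H(X_k)-\mathbb EH(X_k)$ with $M=C$. The variable $K_t$ is a sum of independent Bernoulli variables with mean at most $tm$, so Bernstein's inequality applies to it. Thus $S_t-\bar S_t$ has second moment at most $Cm$ for either category, and
$$\Pr(N_t\ge\alpha m)\le Ce^{-c\alpha^2m},\qquad0<\alpha\le1.\tag{B.1}$$

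**The conditional means.** We have $\mathbb Ee^{\bar\Delta_t/2}=\exp\sum_kF(r_k,s_k)$, where
$$F(r,s)=r\big(e^{\{f(s)-f(r)\}/2}-1\big)-\tfrac12\{\psi(s)-\psi(r)\}.$$
Here $F(r,r)=0$, and
$$\partial_sF(r,s)=\frac{1-e^{-ts}}{2s}\left[re^{\{f(s)-f(r)\}/2}-s\right].$$
Because $0\le f'(x)\le1/x$, the bracket is at most $\sqrt{rs}-s$ when $s>r$, and at least $\sqrt{rs}-s$ when $s<r$. Also $(1-e^{-tx})/x\ge1/(x+1/t)$, and
$$\int_r^s(x-\sqrt{rx})\,dx=\frac{(\sqrt s-\sqrt r)^2(r+2\sqrt{rs}+3s)}{6}\ge\frac{(r-s)^2}{6}.$$
It follows that
$$F(r,s)\le-\frac{(r-s)^2}{12\{\max(r,s)+1/t\}}.$$

Sum this over the words on which the category with the smaller vocabulary has the larger rate. There are at most $V_*$ such words, and their rate differences sum to at least $\varepsilon m$. The remaining terms are nonpositive. By the Cauchy–Schwarz inequality,
$$\mathbb Ee^{\bar\Delta_t/2}\le e^{-\sigma_t},\qquad\sigma_t=\frac{\varepsilon^2m^2}{12(m+V_*/t)}.$$
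Markov's inequality then gives, for every $t\le J_*$,
$$\Pr(\bar\Delta_t+\sigma_t\ge y)\le e^{-(\sigma_t+y)/2},\qquad y\ge0.\tag{B.2}$$

If $t\ge\rho V_*/(2m)$, then $\sigma_t\ge\varepsilon^2\rho m/36$. An error requires $\bar\Delta_t\ge-\sigma_t$ or $N_t\ge\sigma_t$. Now (B.1) and (B.2) prove the theorem. $\square$

### B.3 Proof of Theorem 5

Let $t^*$ be the largest power of two not exceeding $\max(1,\rho V_*/m)$. Then
$$t^*\le J_*,\qquad mt^*\le V_*,\qquad\sigma_{t^*}\ge2\Lambda .$$
For dyadic $t\le t^*$, write the rival's $S^{\rm av}_t$ minus the true category's as $\Delta_t=\bar\Delta_t+N_t^{\rm av}$. The blocks are independent given the test row, so
$$\mathbb E(N_t^{\rm av})^2\le\frac{Cmt}{J_*}\le\frac{Cm^2t}{\rho V_*}.$$
Since $mt\le V_*$, we also have $\sigma_t\ge\varepsilon^2m^2t/(24V_*)$. By (B.2) and the inequality $(x-\sigma)_+\le x^2/(4\sigma)$,
$$\mathbb E(\Delta_t)_+\le\mathbb E(\bar\Delta_t+\sigma_t)_++\mathbb E(N_t^{\rm av}-\sigma_t)_+\le2+\frac{C}{\varepsilon^2\rho}.$$

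Given the data, the rival's entry of (3) at $t$ is the larger one with probability at most $(\Delta_t)_+/\Lambda$. There are at most $1+\log_2V_*$ dyadic values $t\le t^*$. The probability that this happens at any of them is at most $C\ln V_*/(\varepsilon^4\rho^2m)$.

Otherwise, an error requires equal entries at $t^*$. This implies $\Delta_{t^*}>-\Lambda\ge-\sigma_{t^*}/2$. By (B.2) and Chebyshev's inequality, that event has probability at most
$$e^{-\sigma_{t^*}/2}+\frac{Cm}{\sigma_{t^*}^2}\le\frac{C}{\varepsilon^4\rho^2m}.\qquad\square$$

## C The Trimmed Likelihood: Details

For a rate vector $s$ and $\theta>0$, define
$$G_s(\theta)=\sum_kz_k\ln(s_k+\theta)-\tau m\ln\theta .$$
This function is convex in $\ln\theta$, with slope
$$\sum_kz_k\frac{\theta}{s_k+\theta}-\tau m\ \ge\ -\tau m.\tag{C.1}$$
Throughout this appendix, $\alpha=\tau/20$.

### C.1 Estimating a smoothed logarithm

Put $a_1=4/\alpha^2$. For $a\ge a_1$, let $g_a(x)=\ln(x+a)$.

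For $a<a_1$, we use the Poisson smoothing of Orlitsky et al. (2016). Choose $b=b_\varepsilon$ so large that $\int_0^\infty e^{-b/u-u}\,du/u\le\alpha/2$. Let
$$h_u(x)=\begin{cases}(1-u)^x,&u\le2,\\(1-u)^x\Pr(L\ge x),\quad L\sim\mathrm{Pois}\{b/(au)\},&u>2,\end{cases}$$
and define
$$g_a(x)=\ln a+\int_0^\infty\{1-h_u(x)\}\,e^{-au}\,\frac{du}{u}.$$

**Lemma C.1.** *Consider either category, and denote its rates by $s$ and its number of rows by $J$. With probability at least $1-(C_\varepsilon/\rho)\exp\{-me^{-C_\varepsilon/\rho}\}$,*
$$|\widehat G(a)-G_s(a/J)|\le\alpha m\qquad\text{for all }a\in\{a_0,2a_0,4a_0,\dots\}.$$

*Proof.* Put $X_k=n_{\cdot k}$ and $\lambda_k=Js_k$. The difference in question is $\sum_kz_k\{g_a(X_k)-\ln(\lambda_k+a)\}$.

For all $a\ge a_1$ at once, its absolute value is at most $\sum_kz_kW_k$, where
$$W_k=\left|\ln\frac{X_k+a_1}{\lambda_k+a_1}\right|\le\omega_k .$$
The inequality $|\ln(x/y)|\le|x-y|/\sqrt{xy}$ gives $\mathbb EW_k\le a_1^{-1/2}=\alpha/2$. One application of Lemma B.1 therefore covers this whole range.

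Now let $a_0\le a<a_1$ and $X\sim\mathrm{Pois}(\lambda)$. For $u\le2$, we have $\mathbb Eh_u(X)=e^{-u\lambda}$ and $|h_u|\le1$. For $u>2$, put $\ell=b/(au)$ and $y=(u-1)\lambda$. Taylor's formula gives
$$\mathbb Eh_u(X)-e^{-u\lambda}=-e^{-\lambda}\,\mathbb E\sum_{x>L}\frac{(-y)^x}{x!}=e^{-\lambda}\int_0^ye^{v-y}\,\mathbb E\frac{(-v)^L}{L!}\,dv .$$
The last expectation equals $e^{-\ell}\mathsf J_0(2\sqrt{v\ell})$, where the Bessel function $\mathsf J_0$ is bounded by one in absolute value. Thus the bias of $h_u$ is at most $e^{-\ell}$. In addition,
$$|h_u(x)|\le\mathbb E(u-1)^L=e^{\ell(u-2)}\le e^{b/a}.$$

Frullani's identity states that $\ln(\lambda+a)=\ln a+\int_0^\infty(1-e^{-u\lambda})e^{-au}\,du/u$. By the choice of $b$,
$$|\mathbb Eg_a(X)-\ln(\lambda+a)|\le\int_0^\infty e^{-b/(au)-au}\,\frac{du}{u}\le\frac\alpha2 .$$
Since $H(x)=\int_0^1\{1-(1-u)^x\}\,du/u$, splitting the integral defining $g_a$ at $u=1$ gives
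$$|g_a(x)-H(x)|\le|\ln a|+a+(1+e^{b/a})/a .$$
Hence Lemma B.1 applies to $W_k=g_a(X_k)-\ln(\lambda_k+a)$ with $M=e^{C_\varepsilon/\rho}$. A union bound over the at most $C_\varepsilon/\rho$ grid points below $a_1$ completes the proof. $\square$

### C.2 Proof of Theorem 4

Let $\theta_0=a_0/J$, and define $\theta_+$ by
$$\sum_kr_k\frac{\theta_+}{r_k+\theta_+}=2\tau m .$$
The slope (C.1) of $G_r$ has mean $\tau m$ at $\theta_+$. At $2\theta_0$, its mean is at most $2\theta_0V-\tau m\le-3\tau m/4$. Apply Lemma B.1 with deterministic weights. With probability at least $1-4e^{-c_\varepsilon m}$, the first slope is positive and the second is at most $-\tau m/2$. In that case $G_r$ has a minimizer $\theta^*\le\theta_+$, and
$$G_r(\theta_0)-G_r(2\theta_0)\ge\tau m/3.\tag{C.2}$$

For every $\theta\le\theta_+$,
$$G_s(\theta)-G_r(\theta)\le\Xi:=\sum_{k:r_k>0}z_k\ln\left(\frac{s_k}{r_k}+\frac{\theta_+}{r_k+\theta_+}\right).$$
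The separation assumption gives $\sum_k\sqrt{r_ks_k}\le m\sqrt{1-\varepsilon^2}$. By subadditivity of the square root and the Cauchy–Schwarz inequality,
$$\ln\mathbb Ee^{\Xi/2}\le\sum_k\sqrt{r_ks_k}+m\sqrt{2\tau}-m\le-\varepsilon^2m/4 .$$
Except on a further event of probability at most $e^{-\varepsilon^2m/8}$, we therefore have
$$G_s(\theta^*)\le G_r(\theta^*)-\varepsilon^2m/4.\tag{C.3}$$

Suppose that (C.2) and (C.3) hold, together with the conclusion of Lemma C.1 for both categories. For the true category,
$$\widehat G(a_0)-\widehat G(2a_0)\ge(\tau/3-2\alpha)m>\tau m/10 .$$
It thus falls in the first case of (2), and its score is at least $G_r(\theta^*)-\alpha m$.

If the rival falls in the second case, it loses. Otherwise, since $\tau/10=2\alpha$, some grid point $a>a_0$ satisfies $G_s(a/J')<G_s(a_0/J')$. By convexity, $G_s$ is decreasing on $(0,a_0/J']$. Hence $\theta'=\max(\theta^*,a_0/J')$ satisfies $G_s(\theta')\le G_s(\theta^*)$. By (C.1), rounding $J'\theta'$ down to the grid increases $G_s$ by at most $\tau m\ln2$. The rival's score is therefore at most
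$$G_s(\theta^*)+(\tau+\alpha)m\le G_r(\theta^*)-(\varepsilon^2/4-\tau-\alpha)m<G_r(\theta^*)-\alpha m,$$
and again it loses.

The error is thus at most $Pe^{-y}$, with $P=C_\varepsilon/\rho\ge1$ and $y=me^{-C_\varepsilon/\rho}$. Finally,
$$\min(1,Pe^{-y})\le(Pe^{-y})^{1/\ln(eP)}\le3\exp\{-y/\ln(eP)\},$$
and the factor $\ln(eP)$ is absorbed by enlarging $C_\varepsilon$. $\square$
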